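\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Extremes of generalized Oppenheim random variables:\\ short proofs and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider generalized Oppenheim random variables built from a single distribution function $F$ on $(0,1]$ and functions $\varphi_n\geq1$. They can be obtained by rounding down an i.i.d.\ sequence, with errors smaller than one. This gives a proof, a few lines long, of the Fr\'echet law of Giuliano and Hadjikyriakou for the maxima when $F(t)/t$ has a finite positive limit at $0$. It also gives their results on the asymptotic independence of maxima and minima. Their Lipschitz assumption on $F$ is needed for neither. We then show that their Extremal Types Theorem for the reciprocals of the minima is false as stated. When $F$ is Lipschitz and $1-F(t)\geq\gamma(1-t)$ on $[0,1]$ for some $\gamma>0$, we prove a corrected version: every non degenerate limit is a mixture of a negative Weibull law and an atom.
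\end{abstract}

\section{Introduction}

The starting point of \textit{Extreme Value Theory} is the \textit{Extremal Types Theorem} of Fisher and Tippett \cite{FT} and Gnedenko \cite{Gn} (see \cite[Theorem 1.4.2]{LLR}). Let $(Y_n)_{n\geq1}$ be i.i.d., let $a_n>0$ and $b_n$ be constants, and suppose that $a_n(\max_{k\leq n}Y_k-b_n)$ has a non degenerate limit distribution $G$. The theorem says that, up to location and scale, $G$ is
\begin{enumerate}
\item[(I)] the Gumbel law $\exp(-e^{-x})$, $x\in\mathbb R$; or
\item[(II)] a Fr\'echet law $\exp(-x^{-\alpha})$, $x>0$, with $\alpha>0$; or
\item[(III)] a negative Weibull law $\exp(-|x|^{\alpha})$, $x\leq0$, with $\alpha>0$.
\end{enumerate}

\medskip\noindent
This paper concerns the extremes of the following sequences, which in general are neither independent nor stationary. Fix a distribution function $F$ with $F(0)=0$ and $F(1)=1$, and functions $\varphi_n(h)\geq1$ and $q_n(h_1,\dots,h_n)\geq0$ of positive integer arguments. Let $(B_n)_{n\geq1}$ be positive integer valued random variables with $B_{n+1}\geq\varphi_n(B_n)$. Put
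\[
Q_n=q_n(B_1,\dots,B_n),\qquad r_n(k)=\frac{k+\varphi_n(B_n)Q_n}{\varphi_n(B_n)(1+Q_n)},
\]
and suppose that, for all integers $k\geq\varphi_n(B_n)$,
\begin{equation}\label{law}
P(B_{n+1}=k\mid B_1,\dots,B_n)=F\Big(\frac1{r_n(k)}\Big)-F\Big(\frac1{r_n(k+1)}\Big).
\end{equation}
The \textit{generalized Oppenheim random variables} are $R_n=r_n(B_{n+1})\geq1$, and their extremes are
\[
M_n=\max_{1\leq k\leq n}R_k,\qquad Z_n=\min_{1\leq k\leq n}R_k,\qquad W_n=\frac1{Z_n}=\max_{1\leq k\leq n}\frac1{R_k}.
\]
The scheme covers the L\"uroth, Engel and Sylvester series \cite{Ga}. Laws of large numbers for $(R_n)_{n\geq 1}$ can be found in \cite{Gi} and \cite{GH21}.

\medskip\noindent
In this setting Giuliano and Hadjikyriakou \cite{GH24} studied the extremes under the assumption that, for some $\beta>0$,
\begin{equation}\label{lip}
F(x)-F(y)\leq\beta(x-y),\qquad x\geq y.
\end{equation}
Their principal statements, numbered as in the version of May 2024, are the following.
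\begin{enumerate}
\item[(A)] If $F(t)/t\to\ell\in(0,\infty)$ as $t\downarrow0$, then $M_n/(n\ell)$ converges in distribution to the Fr\'echet law with $\alpha=1$. If $\ell=0$, then $M_n/n\to0$ in probability (Corollary 4).
\item[(B)] Maxima and minima are asymptotically independent at fixed levels $1<x<y$ with $F(1/x)<1/2$, and at levels tending to infinity (Corollaries 6 and 7).
\item[(C)] If $a_n\to\infty$ and $a_n(W_n-b_n)$ has a non degenerate limit distribution, then this limit is of type (I), (II) or (III) (Theorem 12).
\end{enumerate}
Their proof of the limit theorem (A) bounds the joint tails of the $R_k$ by induction, inserts the bounds in the inclusion-exclusion formula, and controls the accumulated error by \eqref{lip}. We replace these steps by one observation: there are i.i.d.\ variables $X_n$ with $R_n\leq X_n<R_n+1$. Both (A) and (B) follow at once, in full and without \eqref{lip}.

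\medskip\noindent
We do not prove (C), because it is false. We give two counterexamples, one of which is the Engel series. Under \eqref{lip} and a linear lower bound on $1-F$, we determine the form that the limits do have.

\medskip\noindent
The idea of rounding is not new. Williams \cite{W} generated record times and Engel digits recursively from an i.i.d.\ sequence by taking integer parts, and Lemma \ref{round} adapts his device to \eqref{law}. The other close precedent is due to Galambos: for the classical Oppenheim series, integer approximations of the ratios of the digits are i.i.d.\ (see \cite{Ga}, and \cite{GS} for record times). A discretization of that kind is used for trimmed sums of a special class of generalized expansions in \cite{GH23}. It requires an integrality condition, which makes all the grids $\{r_n(k)\}_k$ contain a common sequence of points. General $\varphi_n$ and $q_n$ need not satisfy such a condition. Our argument needs none, and it has no independence to verify, since the $X_n$ are chosen first. For related distributional results on Oppenheim continued fractions see \cite{CM}.

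\medskip\noindent
Section 2 contains the rounding lemma and Section 3 the inequalities that it implies. Statements (A) and (B) are proved in Section 4, and Section 5 deals with (C). The assumptions in the definition of $(R_n)_{n\geq1}$ hold throughout, whereas \eqref{lip} is assumed only where stated. The one result of Extreme Value Theory that we use is the classical theorem quoted above, and it plays no part in the proofs of (A) and (B). We write $\lfloor x\rfloor$ and $\lceil x\rceil$ for the lower and upper integer parts of $x$.

\section{Preliminaries}

Let $(U_n)_{n\geq1}$ be i.i.d.\ with distribution function $F$ and put $X_n=1/U_n$, so that
\[
P(X_n\geq t)=F(1/t),\qquad t>0.
\]
The points $r_n(k)$, $k\in\mathbb Z$, form an arithmetic progression with step
\[
s_n=\frac1{\varphi_n(B_n)(1+Q_n)}\leq1.
\]
All our results depend only on the law of $(B_n)_{n\geq1}$, so we may work with the following version of it.

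\begin{lemma}\label{round}
The sequence $(B_n)_{n\geq1}$ can be constructed so that $B_1$ is independent of $(X_n)_{n\geq1}$, each $B_{n+1}$ is a function of $B_1,X_1,\dots,X_n$, and almost surely
\begin{equation}\label{key}
R_n\leq X_n<R_n+s_n\leq R_n+1,\qquad n\geq1.
\end{equation}
\end{lemma}

\begin{proof}
Take $B_1$ with its prescribed law, independent of $(X_n)_{n\geq1}$. Given $B_1,\dots,B_n$, define $B_{n+1}$ as the integer $k$ for which
\[
r_n(k)\leq X_n<r_n(k+1).
\]
This gives \eqref{key}. Since $X_n$ is independent of $B_1,\dots,B_n$, the conditional probability of each value $k\geq\varphi_n(B_n)$ is the right-hand side of \eqref{law}. These probabilities add up to $1$ by the definition of the model, so the recursion continues almost surely and produces the required law.
\end{proof}

\section{Two inequalities}

\begin{proposition}\label{ineq}
For every $n\geq1$ and $t>0$,
\begin{enumerate}
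\item[(i)] $\displaystyle \Big(1-F\Big(\frac1t\Big)\Big)^n\leq P(M_n\leq t)\leq\Big(1-F\Big(\frac1{t+1}\Big)\Big)^n$;
\item[(ii)] $\displaystyle P(Z_n\geq t)\leq F^n\Big(\frac1t\Big)$.
\end{enumerate}
\end{proposition}

\begin{proof}
The $X_k$ are independent and, by \eqref{key},
\[
\Big\{\max_{k\leq n}X_k<t\Big\}\subset\{M_n\leq t\}\subset\Big\{\max_{k\leq n}X_k<t+1\Big\},\qquad
\{Z_n\geq t\}\subset\Big\{\min_{k\leq n}X_k\geq t\Big\}.\qedhere
\]
\end{proof}

\section{The asymptotic behaviour of the extremes}

We can now prove (A), with no condition on $F$ away from the origin.

\begin{theorem}\label{frechet}
Suppose that $F(t)/t\to\ell\in[0,\infty)$ as $t\downarrow0$. Then
\[
\lim_{n\to\infty}P(M_n\leq nx)=\begin{cases}e^{-\ell/x},&x>0,\\ 0,&x\leq0.\end{cases}
\]
Thus $M_n/(n\ell)$ converges in distribution to the Fr\'echet law with $\alpha=1$ if $\ell>0$, and $M_n/n\to0$ in probability if $\ell=0$.
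\end{theorem}

\begin{proof}
For $x\leq0$ use $M_n\geq1$. For $x>0$ take $t=nx$ in Proposition \ref{ineq}(i). Both $nF(1/(nx))$ and $nF(1/(nx+1))$ tend to $\ell/x$, so both bounds tend to $e^{-\ell/x}$.
\end{proof}

\noindent
Other normalizations are handled in the same way, and this yields an Extremal Types Theorem for the maxima.

\begin{corollary}
Let $c_n\to\infty$ and $d_n\in\mathbb R$. Then $(M_n-d_n)/c_n$ has limit distribution $G$ if and only if $(\max_{k\leq n}X_k-d_n)/c_n$ does. If such a $G$ is non degenerate, it is of type {\rm(I)}, {\rm(II)} or {\rm(III)}.
\end{corollary}

\begin{proof}
By \eqref{key} the two variables differ by at most $1/c_n\to0$. The classical theorem applies to the second one.
\end{proof}

\noindent
The next result contains (B).

\begin{corollary}\label{indep}
For every $n\geq1$, $x>0$ and $y\in\mathbb R$,
\[
\big|P(Z_n>x,\,M_n\leq y)-P(Z_n>x)P(M_n\leq y)\big|\leq F^n(1/x).
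\]
Hence the left-hand side tends to $0$, uniformly in $y$, if $x$ is fixed with $F(1/x)<1$ or if $x=x_n\to\infty$. For $x\leq0$ it vanishes.
\end{corollary}

\begin{proof}
Both terms of the difference lie in $[0,P(Z_n>x)]$, so Proposition \ref{ineq}(ii) gives the bound. If $x_n\to\infty$, then $F(1/x_n)\to F(0)=0$. If $x\leq0$, the event $\{Z_n>x\}$ is certain.
\end{proof}

\section{Extremal types for the minima}

A rounding error of size one is negligible for the maxima, but it can determine the behaviour of the minima. We first disprove (C) by a direct computation.

\begin{proposition}\label{counter}
Let $F(t)=\min\{2t,1\}$ for $t\geq0$, $\varphi_n\equiv1$ and $q_n\equiv(n-1)/(n+3)$. Then \eqref{lip} holds and
\[
\lim_{n\to\infty}P\Big(\frac{9n}4\Big(W_n-\frac23\Big)\leq x\Big)=\begin{cases}1/|x|,&x\leq-1,\\1,&x>-1.\end{cases}
\]
This distribution is non degenerate and is not of type {\rm(I)}, {\rm(II)} or {\rm(III)}.
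\end{proposition}

\begin{proof}
Here $r_n(k)=1+(k-1)s_n$ with $s_n=\frac12+\frac1{n+1}$. The grids are not random, so the $R_n$ are independent. Moreover $r_n(2)\leq2<r_n(3)=2(n+2)/(n+1)$. By \eqref{law},
\[
P\Big(R_n=\frac32+\frac1{n+1}\Big)=\frac1{n+2},\qquad P(R_n>2)=\frac{n+1}{n+2}.
\]
Let $\tau_n$ be the last index $k\leq n$ with $R_k\leq2$, and $\tau_n=0$ if there is none. For $0\leq m\leq n$,
\[
P(\tau_n\leq m)=\prod_{k=m+1}^n\frac{k+1}{k+2}=\frac{m+2}{n+2}.
\]
Thus $\tau_n/n$ converges in distribution to a variable $V$ uniform on $(0,1)$. On $\{\tau_n\geq1\}$ we have $Z_n=\frac32+\frac1{\tau_n+1}$, and therefore
\[
\frac{9n}4\Big(W_n-\frac23\Big)=-\frac3{2Z_n}\cdot\frac n{\tau_n+1}.
\]
This converges in distribution to $-1/V$, which has the stated law. That law has a finite right endpoint, which excludes (I) and (II). Its left tail decays like a power, which excludes (III).
\end{proof}

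\begin{remark}
The argument for (C) in \cite{GH24} applies Proposition 11 of that paper, which concerns levels $u_n\to0$, to the levels $b_n+x/a_n$. This requires $b_n\to0$. With that extra assumption (C) is true but vacuous, for every $F$, because
\[
a_n(W_n-b_n)\geq a_n(1/R_1-b_n)\to+\infty\quad\text{almost surely}.
\]
\end{remark}

\noindent
We now correct (C) for distribution functions satisfying \eqref{lip} and, for some $\gamma>0$,
\begin{equation}\label{low}
1-F(t)\geq\gamma(1-t),\qquad0\leq t\leq1.
\end{equation}
The uniform distribution is one of them. No further condition is put on $\varphi_n$ or $q_n$. The limits involve the constant
\[
p=P(R_k>1\text{ for every }k\geq1).
\]

\begin{theorem}\label{types}
Assume \eqref{lip} and \eqref{low}.
\begin{enumerate}
\item[(i)] We have $p<1$ and $\displaystyle\lim_{n\to\infty}\,\sup_{u<1}\big|P(W_n\leq u)-pF^n(u)\big|=0$.
\item[(ii)] If $a_n\to\infty$ and $a_n(W_n-b_n)$ has a non degenerate limit distribution $G$, then $p>0$ and, for some $\lambda>0$ and $x_0\in\mathbb R$,
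\[
G(x)=\begin{cases}p\,e^{\lambda(x-x_0)},&x<x_0,\\1,&x\geq x_0.\end{cases}
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Write $P_k$ for conditional probability given $B_1,\dots,B_k$, and $\varphi=\varphi_k(B_k)$. Summing \eqref{law} gives $F(1/r_k(\lceil\varphi\rceil))=1$, so $r_k(\lceil\varphi\rceil)=1$ by \eqref{low}. Thus $1$ is a point of the grid, and
\[
P_k(R_k=1)=1-F\Big(\frac1{1+s_k}\Big)\geq\frac{\gamma s_k}2>0.
\]
In particular the numbers $p_m=P(Z_m>1)$, which decrease to $p$, are smaller than $1$. Put $C=2\beta/\gamma$. For $y>1$, \eqref{key} and \eqref{lip} give
\begin{equation}\label{charge}
P_k(R_k<y\leq X_k)\leq F\Big(\frac1y\Big)-F\Big(\frac1{y+s_k}\Big)\leq\beta s_k\leq C\,P_k(R_k=1).
\end{equation}

For $1\leq m<n$ consider the event
\[
D=\{Z_m\geq y\}\cap\{X_k\geq y\text{ for }m<k\leq n\}.
\]
It contains $\{Z_n\geq y\}$, and $P(D)=P(Z_m\geq y)F^{n-m}(1/y)$. On $D\setminus\{Z_n\geq y\}$, the first index $k$ with $R_k<y$ satisfies $k>m$, $Z_{k-1}>1$ and $R_k<y\leq X_k$. Since $Z_{k-1}$ is a function of $B_1,\dots,B_k$, \eqref{charge} yields
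\[
0\leq P(D)-P(Z_n\geq y)\leq C\sum_{k>m}P(Z_{k-1}>1,\,R_k=1)=C(p_m-p).
\]
Given $m$ and $\varepsilon>0$, choose $y_0>1$ with $P(Z_m\geq y_0)\geq p_m-\varepsilon$ and $F^m(1/y_0)\geq1-\varepsilon$. Then, for $1<y\leq y_0$ and $n>m$,
\[
\big|P(Z_n\geq y)-pF^n(1/y)\big|\leq(C+1)(p_m-p)+2\varepsilon.
\]
For $y>y_0$ both terms on the left are at most $F^n(1/y_0)$ by Proposition \ref{ineq}(ii), and this tends to $0$ by \eqref{low}. Let $n\to\infty$, then $\varepsilon\to0$ and $m\to\infty$. With $u=1/y$ this proves (i), the case $u\leq0$ being trivial.

\medskip\noindent
(ii) Put $\xi_n=a_n(1-b_n)$. The distribution function of $a_n(W_n-b_n)$ equals $1$ on $[\xi_n,\infty)$ and is at most $p_1<1$ on $(-\infty,\xi_n)$. Hence every limit point of $(\xi_n)$ in $[-\infty,\infty]$ is finite and equals the right endpoint $x_0$ of $G$. So $\xi_n\to x_0$.

Let $H_n(x)=F^n(b_n+x/a_n)$, the distribution function of $a_n(\max_{k\leq n}U_k-b_n)$. By (i), $pH_n(x)\to G(x)$ at every continuity point $x<x_0$ of $G$. As $G$ is non degenerate, $p>0$. Thus $H_n$ converges weakly to the distribution function $H$ equal to $G/p$ on $(-\infty,x_0)$ and to $1$ on $[x_0,\infty)$.

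By \eqref{lip} and \eqref{low}, $\gamma t\leq-\log F(1-t)\leq2\beta t$ for small $t>0$. Take $t=(\xi_n-x)/a_n$, and let $\theta\in[0,\infty]$ be a limit point of $n/a_n$. We obtain
\[
\gamma\theta(x_0-x)\leq-\log H(x)\leq2\beta\theta(x_0-x),\qquad x<x_0.
\]
The value $\theta=\infty$ would make $G$ degenerate, and $\theta=0$ would give $H\equiv1$. Hence $0<\theta<\infty$, and $H$ is non degenerate with right endpoint $x_0$. By the classical Extremal Types Theorem, $-\log H(x)=\lambda(x_0-x)^\alpha$ for $x<x_0$, with $\lambda,\alpha>0$. The last display forces $\alpha=1$.
\end{proof}

\noindent
Under \eqref{lip} and \eqref{low}, a limit as in (C) therefore has an atom and is \textit{never} of type (I), (II) or (III). Such limits do occur. Let $(d_n)_{n\geq1}$ be the digits of the Engel series of a point uniformly distributed in $(0,1)$, and put $B_n=d_n-1$. Then $P(B_1=k)=\frac1{k(k+1)}$, and \eqref{law} holds with $F$ uniform, $\varphi_n(h)=h$ and $q_n=0$ (see \cite{Ga}). In other words, $R_n=B_{n+1}/B_n$, and the probability of a transition from $h$ to $k\geq h$ is $\frac h{k(k+1)}$.

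\begin{corollary}\label{engel}
For the Engel series,
\[
\lim_{n\to\infty}P\big(n(W_n-1)\leq x\big)=\begin{cases}e^x/2,&x<0,\\1,&x\geq0.\end{cases}
\]
\end{corollary}

\begin{proof}
We have $W_n\leq1$ and, for $x<0$, $F^n(1+x/n)\to e^x$. By Theorem \ref{types}(i) it remains to show that $p=1/2$. This value is a consequence of R\'enyi's description of the repetitions among Engel digits \cite{R}, but it is quick to check directly. The function $g(h)=h/(h+2)$ satisfies
\[
\sum_{k>h}\frac h{k(k+1)}\,g(k)=h\sum_{k>h}\frac1{(k+1)(k+2)}=g(h).
\]
By induction, $E\big[g(B_{n+1})1_{\{Z_n>1\}}\big]=E[g(B_1)]=1/2$ for every $n$. On $\{Z_n>1\}$ we have $B_{n+1}>n$, so $g(n)P(Z_n>1)\leq1/2\leq P(Z_n>1)$. Letting $n\to\infty$ gives $p=1/2$.
\end{proof}

\section{Discussion}

The last remark of \cite{GH24} conjectures that $a_n(W_n-b_n)$, with $a_n\to\infty$, never has a non degenerate limit. Proposition \ref{counter} and Corollary \ref{engel} each disprove this conjecture, as well as (C). Proposition \ref{counter} also shows that \eqref{low} cannot simply be dropped from Theorem \ref{types}. We have not classified the limits that are possible under \eqref{lip} alone.

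\medskip\noindent
No mixing condition was needed above. The Leadbetter-type condition of \cite[Theorem 13]{GH24} nevertheless follows from \eqref{key}, without \eqref{lip}. Indeed, if $u_n\to\infty$ and $A=\{R_{i_1}>u_n,\dots,R_{i_j}>u_n\}$, then for every event $A'$,
\[
|P(A\cap A')-P(A)P(A')|\leq P(A)\leq P(X_{i_1}\geq u_n)=F(1/u_n)\to0,
\]
uniformly in $j\geq1$ and in the indices.

\begin{thebibliography}{99}

\bibitem{CM} Y. Chang and J. Ma, Some distribution results of the Oppenheim continued fractions, \textit{Monatsh. Math.} 184 (2017), 379--399.

\bibitem{FT} R. A. Fisher and L. H. C. Tippett, Limiting forms of the frequency distribution of the largest or smallest member of a sample, \textit{Proc. Cambridge Philos. Soc.} 24 (1928), 180--190.

\bibitem{Ga} J. Galambos, \textit{Representations of Real Numbers by Infinite Series}, Lecture Notes in Mathematics 502, Springer, 1976.

\bibitem{GS} J. Galambos and E. Seneta, Record times, \textit{Proc. Amer. Math. Soc.} 50 (1975), 383--387.

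\bibitem{Gi} R. Giuliano, Convergence results for Oppenheim expansions, \textit{Monatsh. Math.} 187 (2018), 509--530.

\bibitem{GH21} R. Giuliano and M. Hadjikyriakou, On exact laws of large numbers for Oppenheim expansions with infinite mean, arXiv:2004.02992 (2020).

\bibitem{GH23} R. Giuliano and M. Hadjikyriakou, Intermediately trimmed sums of Oppenheim expansions: a strong law, arXiv:2310.00669 (2023).

\bibitem{GH24} R. Giuliano and M. Hadjikyriakou, On the limit distribution of extremes of generalized Oppenheim random variables, arXiv:2405.11241 (2024).

\bibitem{Gn} B. Gnedenko, Sur la distribution limite du terme maximum d'une s\'erie al\'eatoire, \textit{Ann. of Math.} 44 (1943), 423--453.

\bibitem{LLR} M. R. Leadbetter, G. Lindgren and H. Rootz\'en, \textit{Extremes and Related Properties of Random Sequences and Processes}, Springer, 1983.

\bibitem{R} A. R\'enyi, A new approach to the theory of Engel's series, \textit{Ann. Univ. Sci. Budapest. E\"otv\"os Sect. Math.} 5 (1962), 25--32.

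\bibitem{W} D. Williams, On R\'enyi's `record' problem and Engel's series, \textit{Bull. London Math. Soc.} 5 (1973), 235--237.

\end{thebibliography}

\end{document}
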